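# Non-adaptive Group Testing when Most Group Memberships are Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing estimates the loads of $p$ samples, at most $s$ of them defective, from tests on $n$ pools. A pool mixed from the wrong samples can give an arbitrarily wrong result. With $n=O(s\log(ep/s))$ tests, the best published guarantee for an efficient, noise-stable decoder allows 23.9% of the results to be adversarially wrong, and it uses a Gaussian matrix. We construct a binary pooling matrix with this order of tests that tolerates any fixed fraction of wrong pools below one. If a fixed fraction above $1/(L+1)$ of the pools is correct, a polynomial-time decoder returns $L$ estimates. One of them is accurate to the order of the noise outside a bounded number of samples. The guarantee holds simultaneously for all real signals and all errors. When a fraction $\epsilon<1/2$ is wrong, a single estimate suffices. It misdiagnoses no sample if $\epsilon<1/4$, and $1/(\pi(1-2\epsilon)^2)+O(1)$ samples in general. Converses for all pooling matrices show that these thresholds, this count and the order of $n$ are optimal.

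## I. Introduction

Group testing, introduced by Dorfman [1], screens $p$ samples by testing $n$ mixtures of them, called pools. In its quantitative form, sample $j$ has a real load $\beta^*_j$, which is non-zero for at most $s\ll p$ defective samples. A matrix $B\in\{0,1\}^{n\times p}$, fixed in advance, specifies the members of each pool. The results are
$$z=B\beta^*+\tilde\eta,\tag{1}$$
where $\tilde\eta$ is measurement noise. Compressed sensing recovers $\beta^*$ stably from $O(s\log(ep/s))$ such tests.

**Problem Motivation:** Banerjee, Srivastava, Saunderson and Rajwade [2] point out that the pools actually mixed may differ from those specified. They develop debiased Lasso tests for defective samples and for wrong pools. With $r$ wrong pools, their theory needs $n\gg(s+r)^2\log^2p$, so the fraction of wrong pools must vanish. We ask how many pools can be wrong if the number of tests is to stay of order $s\log(ep/s)$ and decoding is to stay efficient. In group testing the analyst chooses the matrix, and our answer rests on this freedom.

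**Related Work:** A sequel to [2] studies the correction of membership errors [3]. Random errors are treated in [4] for Boolean tests, and in [5], [6] for additive tests with binary loads. Adversarially wrong results are treated in [7] for Boolean tests and in [8] for coin weighing. For linear functions evaluated on the whole Boolean cube, [9] gives local correction up to error fraction $1/4$ and local list correction up to $1/2$.

**Outliers in Compressed Sensing and Regression:** For Gaussian matrices, $\ell_1$ regression tolerates an adversarial fraction of about $0.239$ and no more [10], [11]. For random sign matrices its threshold is strictly lower [10]. Karmalkar and Price [11] ask whether an efficient algorithm can reach every fraction below $1/2$. Their question concerns Gaussian matrices, and we settle the version in which the matrix may be designed.

When only a fraction $\alpha<1/2$ is correct, one must output a list. The algorithms of [12], [13] for Gaussian covariates in dimension $d$ use $d^{\mathrm{poly}(1/\alpha)}$ samples and time. A statistical query lower bound of that form holds when the outliers' covariates are also arbitrary [14]. See [15] for computational barriers with clean covariates. Better bounds are known when whole batches are clean [16], and for designed queries answered by a randomly chosen mixture component [17]. Here an adversary who knows everything chooses the wrong pools one by one.

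**Overview of contributions:** Theorem 1 gives a binary design and an efficient list decoder for every fixed positive fraction of correct pools. Theorem 2 determines the number of misdiagnosed samples up to an additive constant. Theorem 3 gives the converses.

The architecture comes from coding theory. Distributing symbols among blocks along an expander goes back to [18], and stitching local lists together is the method of [19]–[21]. Our spectral step adapts subspace enumeration [22] and the local-to-global argument of [23]. Three further ingredients make this work for pools:

1. A thinning construction keeps the whole matrix binary.
2. A kernel replaces equality of symbols, which makes the stitching stable under noise for unbounded real loads.
3. An error confinement lemma shows that $\ell_1$ regression stays accurate outside boundedly many coordinates, even when the errors erase some columns entirely.

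**Notations:** We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $b_{i.}$ for row $i$ of $B$. The vector $v_J$ equals $v$ on $J$ and zero elsewhere. A *slab* with normal $v$ is a set $\{a:|\langle a,v\rangle+c|\le\kappa\}$. We put $\ell_j=\binom{2j}{j}4^{-j}$. For $j\ge1$ it satisfies $(\pi(j+\frac12))^{-1/2}\le\ell_j\le(\pi j)^{-1/2}$. Constants in $O(\cdot)$ in the proofs are absolute.

**Organization of the paper:** Section II states the model, Section III gives the design and its guarantees, and Section IV gives the converses. Section V concludes. All proofs are in the appendices.

## II. Problem Formulation

### A. Noise and Model Mismatch Errors

If the pools are mixed according to an unknown binary matrix $\hat B$, then
$$z=B\beta^*+\delta^*+\tilde\eta,\qquad\delta^*=(\hat B-B)\beta^*.$$
The decoder is given a tolerance $\sigma\ge0$. We call pool $i$ *correct* if $|z_i-b_{i.}\beta^*|\le\sigma$, and *wrong* otherwise. We assume only a lower bound on the number of correct pools.

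This includes the Gaussian model of [2]. Suppose the noise entries are independent $\mathcal N(0,\tilde\sigma^2)$, and take $\sigma=\tilde\sigma\sqrt{2\log(4/\epsilon')}$. By Hoeffding's inequality, the noise makes at most $\epsilon'n$ additional pools wrong, except with probability $e^{-n\epsilon'^2/2}$.

Let $A$ be the sign matrix with $a_{ij}=2b_{ij}-1$. Put $y=2z$, $\tau=2\sigma$ and $c^*=\sum_j\beta_j^*$. A correct pool then satisfies $|y_i-a_{i.}\beta^*-c^*|\le\tau$.

### B. Recovery Criterion

With many wrong pools, a few samples may be impossible to diagnose. We therefore measure error by
$$\mathrm{tail}_K(v)=\min_{|J|\le K}\|v_{J^c}\|_2 .$$
Thus $\mathrm{tail}_0$ is the Euclidean norm, and
$$\mathrm{tail}_{K+K'}(v+v')\le\mathrm{tail}_K(v)+\mathrm{tail}_{K'}(v').\tag{2}$$
Suppose $\mathrm{tail}_K(\hat\beta-\beta^*)\le C\sigma$ and every defective load exceeds $2C\sigma$. Then thresholding $\hat\beta$ at $C\sigma$ misdiagnoses at most $K$ samples.

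## III. Decoding when Most Pools are Wrong

We have two aims.

- **Aim (i):** Produce a shortest possible list containing an accurate estimate, from any fixed fraction of correct pools.
- **Aim (ii):** When most pools are correct, misdiagnose as few samples as possible.

### A. The Pooling Design

The pools come in *blocks* of bounded size. The pools of one block are assembled from a common background and $k$ disjoint *pieces*. Each piece is a set of samples split into two parts, and each pool takes one part of each piece. Every piece is used in $k$ blocks. Below, $C_1$ is a sufficiently large absolute constant.

**Algorithm 1: Design of $B$.** The input is $p,s,\Delta$. Put $\nu=\Delta/8$ and $\gamma=10^{-7}$.

1. Take a simple $k$-regular bipartite graph between $N$ blocks and $N$ pieces, whose incidence matrix has second singular value at most $2\sqrt k$. Choose
$$k\ge128\gamma^{-6}\nu^{-4},\qquad N\ge C_1k^{10}s\log(ep/s),$$
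both within an absolute factor of these bounds (Fact 1). Let $\partial t=\{u_1,\dots,u_k\}$ be the pieces of block $t$. Two pieces are *neighbours* if they share a block.
2. Each sample marks each piece independently with probability $1/k^2$. It is eligible for piece $u$ if it marks $u$ and no neighbour of $u$, which has probability at least $1/(4k^2)$. An eligible sample joins $u$ according to an independent coin, biased so that the overall probability of joining is $q=1/(20k^2)$.
3. Let $g_{uj}$ be an independent uniform sign if sample $j$ joins $u$, and zero otherwise. Let $G$ be the matrix with rows $g_u$.
4. For each block $t$, let $d_t$ have independent uniform signs at the samples lying in none of its pieces, and zeros elsewhere.
5. Draw $m=\lceil C_1k/\nu^4\rceil$ independent uniform *patterns* $h\in\{\pm1\}^k$. For each block $t$ and each pattern $h$, give $A$ the row $d_t+\sum_{l=1}^kh_lg_{u_l}$.

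The pieces of a block are disjoint. Hence $A$ is a sign matrix with $n=Nm$ rows, and it defines a binary matrix $B$. Each individual pool is a uniformly random subset of the samples, as in [2].

Put $\xi^*=G\beta^*$ and $c_t=c^*+\langle d_t,\beta^*\rangle$. A correct pool $i$ with block $t$ and pattern $h$ satisfies
$$\Big|y_i-\sum_lh_l\xi^*_{u_l}-c_t\Big|\le\tau.\tag{3}$$
So each block is a regression problem with only $k+1$ unknowns.

### B. The List Decoder

**Algorithm 2: Decoding.** Put $w=2\tau/\gamma$, $\theta=\gamma^3\nu/4$ and $\mu=\sqrt q/400$. Let $\Lambda(x)=(1-|x|/w)_+$, read as $1\{x=0\}$ when $w=0$.

1. *Local lists.* In block $t$, say that $(x,c)\in\mathbb R^{\partial t}\times\mathbb R$ fits a pool if (3) holds with $(x,c)$ in place of $(\xi^*,c_t)$. While some $(x,c)$ fits at least $\nu m$ unclaimed pools of the block, record $x$ as a *candidate*. It *claims* all the unclaimed pools that $(x,c)$ fits.
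2. *Spectral step.* For candidates $x,x'$ from blocks $t,t'$, put
$$\Gamma_{xx'}=\frac1{k^2}\sum_{u\in\partial t\cap\partial t'}\Lambda(x_u-x'_u).$$
Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at least $\theta$, and let $\varrho$ be its rank. Fix an orthonormal basis of its range. Let $\mathcal N$ consist of the vectors in this range whose coordinates are multiples of $\sqrt{\theta N/\varrho}$ of absolute value at most $\sqrt{N/\nu}$. If $\varrho=0$, let $\mathcal N=\{0\}$.
3. *Voting.* For each $f\in\mathcal N$, select in each block one candidate with $f(x)\ge1-3\gamma$, if there is one. A selected candidate casts the vote $x_u$ at each of its pieces $u$. Let $\xi^f_u$ be a median of the votes at $u$, or zero if there are none.
4. *Selection.* A candidate *supports* $\xi$ if $|x_u-\xi_u|\le2w$ at all but $23\gamma k$ of its pieces. Let $E(\xi)$ be the set of pools claimed by the supporters of $\xi$. Choose $L$ of the vectors $\xi^f$, allowing repetition, so that the union of their sets $E(\xi)$ is largest.
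5. *Regression.* For each chosen $\xi$, output a LAD-Lasso estimate [24]:
$$\hat\beta\in\arg\min_\beta\ \frac1N\|G\beta-\xi\|_1+\frac\mu{\sqrt s}\|\beta\|_1.\tag{4}$$

**Theorem 1 (List decoding).** There is an absolute constant $C_0$ with the following property. Let $L\ge1$ be an integer, $0<\Delta\le1/(L+1)$ and $1\le s\le p$. Algorithm 1 produces a binary matrix with
$$n\le\Delta^{-C_0}s\log(ep/s)$$
rows. With probability at least $0.9$, the following holds for some $K,C\le\Delta^{-C_0}$.

For every $\beta^*\in\mathbb R^p$, every $\sigma\ge0$ and every $z$ with at least $(\frac1{L+1}+\Delta)n$ correct pools, one of the $L$ outputs of Algorithm 2 satisfies
$$\mathrm{tail}_K(\hat\beta-\beta^*)\le C\sigma+\frac{2\|\beta^*_{S^c}\|_1}{\sqrt s}.$$
Here $S$ indexes the $s$ entries of $\beta^*$ of largest magnitude. The running time is at most $2^{\Delta^{-C_0}}(np)^{C_0}$. ∎

**Remarks on Theorem 1:**

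1. With $L=1$, any fixed fraction of wrong pools below $1/2$ is allowed. With $L=100$, 99% of the pools may be wrong.
2. The constants $K$ and $C$ do not depend on $s$, $p$ or the loads. For sparse $\beta^*$ and $\sigma=0$, all but $K$ loads are recovered exactly.
3. Running times count linear programs and symmetric eigendecompositions as polynomial-time operations.

### C. The Number of Misdiagnosed Samples

For $0\le\epsilon<1/2$, define
$$K^*(\epsilon)=\max\{j\ge0:\ell_j\ge1-2\epsilon\}=\frac1{\pi(1-2\epsilon)^2}+O(1).$$
This is zero for $\epsilon<1/4$. It increases by one at each of $1/4,\ 5/16,\ 11/32,\dots$

**Theorem 2 (Unique decoding).** Fix $\epsilon<1/2$. There are $\Delta$ and $C_\epsilon$, depending only on $\epsilon$, such that Algorithm 1 uses $n\le C_\epsilon s\log(ep/s)$ pools and the following holds with probability at least $0.9$.

For every $s$-sparse $\beta^*$, every $\sigma\ge0$ and every $z$ with at most $\epsilon n$ wrong pools, a decoder running in time $(np)^{C_\epsilon}$ returns one vector $\hat\beta$ with
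$$\mathrm{tail}_K(\hat\beta-\beta^*)\le C_\epsilon\sigma,\qquad K=\min\{2K^*(\epsilon),\ K^*(\epsilon)+90\}.$$
In particular, $\|\hat\beta-\beta^*\|_2\le C_\epsilon\sigma$ when $\epsilon<1/4$. ∎

**Remarks on Theorem 2:**

1. For $\epsilon<1/4$ and $\sigma=0$, the residual $z-B\hat\beta$ identifies every wrong pool.
2. The sharp value of $K$ costs an exhaustive search over boundedly many samples. This is why the exponent of the running time depends on $\epsilon$, unlike in Theorem 1.

### D. Choosing from the List

Suppose $\beta^*$ is $s$-sparse, with all defective loads above $2C\sigma$. Thresholding the outputs of Theorem 1 gives $L$ sets, and we may discard those larger than $s+K$. Retesting the remaining samples individually finds all but $K$ defectives with at most $L(s+K)$ further tests.

Known positive controls can replace this second round, in the spirit of list decoding with side information [25].

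**Corollary 1 (Hidden controls).** In this setting, suppose that at least half of the defectives are controls whose positions the analyst knows. Suppose also that, given $(B,\beta^*,z)$, the controls form a uniformly random subset of the defectives of a given size. Among the thresholded sets that miss at most $K$ controls, output a smallest one.

If $B$ satisfies the conclusion of Theorem 1, then for every $d\ge4K$ this set misdiagnoses at most $2d+K$ samples, with probability at least $1-Le^{-d/8}$. ∎

The hypothesis holds, for example, when all defective loads are equal, the samples are arranged in a secret random order, and the technician cannot tell controls from other defectives.

## IV. Limits of All Pooling Designs

**Theorem 3 (Converses).** Let $B\in\{0,1\}^{n\times p}$ be arbitrary, and consider any deterministic decoder, efficient or not.

1. Let $\epsilon<1/2$ and $1\le j\le s$ satisfy $1-2\epsilon\le\ell_j-2j^2/p-1/n$. If the decoder returns one vector, it errs on at least $j$ samples for some input $z=\hat B\beta^*$. Here $\beta^*$ is binary with $j$ ones, and $\hat B$ differs from $B$ in at most $\epsilon n$ rows.
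2. Let $p\ge(L+1)s$. If the decoder returns $L$ vectors, all of them err on at least $s$ samples for some input $z=\hat B\beta^*$. Here $\beta^*$ is binary with $s$ ones, and $\hat B$ agrees with $B$ in at least $\lfloor n/(L+1)\rfloor$ rows.
3. Let $p\ge4s$, $s\ge8K$, $C\ge1$ and $\sigma>0$. Suppose that one of $L$ outputs satisfies $\mathrm{tail}_K(\hat\beta-\beta^*)\le C\sigma$ whenever $\beta^*$ is $s$-sparse and all pools are correct. Then
$$n\log(14C)+\log L\ge\tfrac14s\log(p/s).$$ ∎

**Remarks on Theorem 3:** Parts 1 and 2 use genuine membership errors and no noise. So the special form of $\delta^*$ does not improve the worst-case thresholds. For fixed $\epsilon$ away from the jump points, and large $s$, $p/s$ and $n$, the three theorems give the following picture.

| Fraction $\epsilon$ of wrong pools | Shortest list | Misdiagnosed samples |
|---|---|---|
| below $1/4$ | $1$ | $0$ |
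| between $1/4$ and $1/2$ | $1$ | $1/(\pi(1-2\epsilon)^2)+O(1)$ |
| between $1/2$ and $1$ | $\lfloor1/(1-\epsilon)\rfloor$ | bounded in terms of $\epsilon$ |

Every row is attained in polynomial time with $O_\epsilon(s\log(ep/s))$ tests.

## V. Conclusion

For every fixed fraction of wrong pools below one, a suitable binary design permits stable and efficient decoding with the optimal order of tests and the optimal list size. The result concerns what is possible in principle. Our proof gives $n=O(\Delta^{-48}s\log(ep/s))$ with a very large constant, so the design is not a laboratory protocol and we report no simulations.

Several questions remain open:

1. What is the best dependence of $n$ on $\Delta$ for efficient decoders?
2. Can Theorem 2 be achieved with a running-time exponent independent of $\epsilon$?
3. Can the estimates be given calibrated tests, like those sought in [2], when a constant fraction of pools is wrong?

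## Appendix A: Overview of Proofs

Lemma 1 establishes three properties of the design. The proofs of Theorems 1 and 2 are deterministic once these hold.

Lemma 2 shows that almost all correct pools are claimed by nearly true candidates. Lemma 3 bounds the size of the search in Step 2. Lemma 4 deduces that a chosen vector $\xi$ is close to $\xi^*$ at almost all pieces. Lemma 5 converts this into an estimate of $\beta^*$. Cited facts and two auxiliary lemmas are collected in Appendix F.

## Appendix B: Lemma on Properties of the Design

For $g,v,v'\in\mathbb R^p$ and $c\in\mathbb R$, put
$$\Phi_g(v,v',c)=\big(|\langle g,v\rangle|+\langle|g|,v'\rangle+c\big)_+,$$
where $|g|$ is taken entrywise. In expectations, $g$ is a fresh vector with independent entries, each equal to $\pm1$ with probability $q/2$ apiece and zero otherwise. Write $\|v\|_*=\|v\|_2+\|v\|_1/\sqrt s$.

**Lemma 1.** With probability at least $0.9$, all of the following hold.

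- **(P1)** For every slab in $\mathbb R^k$, the fraction of patterns in it is within $\nu^2/2$ of its probability under uniform signs.
- **(P2)** For every slab in $\mathbb R^p$ whose normal has at most $2s+2k^2$ non-zero entries, the fraction of rows of $A$ in it is within $\nu$ of its probability under uniform signs.
- **(P3)** For all $v,v',c$,
$$\Big|\frac1N\sum_u\Phi_{g_u}(v,v',c)-\mathbb E\Phi_g(v,v',c)\Big|\le\frac\mu{36k^2}\big(\|v\|_*+\|v'\|_1+|c|\big).$$

**Proof.** Put $s_*=s\log(ep/s)$. We bound the expected largest deviation in each case.

*(P1).* Slabs in $\mathbb R^k$ have VC dimension $O(k)$. By Fact 2 the expected deviation is $O(\sqrt{k/m})=O(\nu^2/\sqrt{C_1})$.

*(P2).* Colour the blocks greedily with $k^2$ colours, so that blocks sharing a piece have different colours. Condition on the patterns and on the members of all pieces. The rows with a given colour and pattern use disjoint sets of random signs, so they are independent and uniform. This splits the $Nm$ rows into $k^2m$ independent-row classes.

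Let $s'=\min(p,2s+2k^2)$. The slabs form a union of $\binom p{s'}$ families of VC dimension $O(s')$. By Sauer's lemma their VC dimension is $O(s'\log(ep/s'))=O(k^2s_*)$. Apply Fact 2 in each class and sum using Cauchy–Schwarz. The expected deviation is $O(k^2\sqrt{s_*/N})$.

*(P3).* The row $g_u$ depends only on its own coins and signs, and on the marks at $u$ and its neighbours. Greedy colouring splits the pieces into $k^4$ classes within which the closed neighbourhoods are disjoint. Within a class, the rows are independent copies of $g$.

By homogeneity, restrict to $\|v\|_*+\|v'\|_1+|c|\le1$. Consider a class of size $N'$, and let $\varepsilon_u$ be independent uniform signs. By Fact 3, the expected supremum of the centred sum over this class is at most
$$8\,\mathbb E\sup_{\|v\|_*\le1}\langle X,v\rangle+4\,\mathbb E\Big\|\sum_u\varepsilon_u|g_u|\Big\|_\infty+4\sqrt{N'},\qquad X=\sum_u\varepsilon_ug_u.$$
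The middle term is $O(\sqrt{N'\log(2p)})$.

For the first term, let $I$ index the $s$ entries of $X$ of largest magnitude. Then $\langle X,v\rangle\le\|X_I\|_2\|v\|_*$. Each $X_j$ is sub-Gaussian with variance proxy $N'$, so $\mathbb Ee^{X_j^2/(4N')}\le\sqrt2$. Convexity gives $\mathbb E\exp(\|X_I\|_2^2/(4sN'))\le\sqrt2\,p/s$, and hence $\mathbb E\|X_I\|_2^2\le4N's_*$.

Each class thus contributes $O(\sqrt{N's_*})$. Summing and dividing by $N$ again gives $O(k^2\sqrt{s_*/N})$.

Finally, $k^2\sqrt{s_*/N}\le k^{-3}/\sqrt{C_1}$. Both $\nu$ and $\mu/(36k^2)$ are at least an absolute constant times $k^{-3}$. For large $C_1$, Markov's inequality completes the proof. ∎

We also record the mixing property of the graph. For every set $U$ of pieces, the singular value bound gives
$$\sum_t\big(|\partial t\cap U|-k|U|/N\big)^2\le4k|U|.\tag{5}$$
The same holds with blocks and pieces interchanged. Since $4/(\gamma^2k)\le\nu^4$, it follows that
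$$\Big|\frac{|\partial t\cap U|}k-\frac{|U|}N\Big|\le\gamma\quad\text{for all but at most }\nu^4N\text{ blocks }t.\tag{6}$$

## Appendix C: Proofs of Theorem and Lemmas on List Decoding

Assume (P1)–(P3), and put $\alpha=\frac1{L+1}+\Delta$. Each block has at most $1/\nu$ candidates, and each pool is claimed at most once. Call a candidate $x$ *faithful* if $|x_u-\xi_u^*|\le2\tau$ at all but $\gamma k$ of its pieces.

**Lemma 2.** Faithful candidates claim at least $(\alpha-2\nu)n$ pools.

**Proof.** Fix a block. By (3) and the stopping rule, fewer than $\nu m$ of its correct pools are unclaimed.

Suppose a candidate $x$, with offset $c$, claims at least $\nu^2m$ correct pools. The patterns of these pools satisfy
$$\Big|\sum_lh_l(x_{u_l}-\xi^*_{u_l})+c-c_t\Big|\le2\tau .$$
By (P1) this slab has probability at least $\nu^2/2$. By Lemma 6(1), at most $4/\nu^4\le\gamma k$ of the differences exceed $2\tau$ in magnitude. So $x$ is faithful.

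The unfaithful candidates of the block therefore claim at most $\nu m$ correct pools in total. Summing over blocks proves the lemma. ∎

**Lemma 3.** The rank in Step 2 satisfies $\varrho\le2/(\nu\theta)^2$.

**Proof.** Let $P_{tt'}=|\partial t\cap\partial t'|/k^2$. This matrix has eigenvalue $1$ on constant vectors, and its other eigenvalues lie in $[0,4/k]$. Write $P_{xx'}$ for its entry at the blocks of $x$ and $x'$. Then $0\le\Gamma_{xx'}\le P_{xx'}$.

Take any vectors $Y_x$ in a Euclidean space, indexed by the candidates. Summing them within each block, which has at most $1/\nu$ candidates, gives
$$\sum_{x,x'}P_{xx'}\langle Y_x,Y_{x'}\rangle\le\min\Big\{\frac1\nu\sum_x\|Y_x\|^2,\ \ \frac1N\Big\|\sum_xY_x\Big\|^2+\frac4{k\nu}\sum_x\|Y_x\|^2\Big\}.\tag{7}$$

Let $\psi_x$ be the columns of $\Pi$, omitting zero columns. Then $\langle\psi_x,\psi_{x'}\rangle=\Pi_{xx'}$ and $\sum_x\|\psi_x\|^2=\varrho$. Put $Y_x=\psi_x\psi_x^\top/\|\psi_x\|$, with the Frobenius inner product, so that $\|Y_x\|=\|\psi_x\|$. By the inequality of arithmetic and geometric means,
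$$\Big\|\sum_xY_x\Big\|^2=\sum_{x,x'}\frac{\Pi_{xx'}^2}{\|\psi_x\|\|\psi_{x'}\|}\le\sum_x\frac{\sum_{x'}\Pi_{xx'}^2}{\|\psi_x\|^2}=\sum_x1\le\frac N\nu .$$

Now $\theta\varrho\le\mathrm{tr}(\Gamma\Pi)\le\sum P_{xx'}|\Pi_{xx'}|$. Cauchy–Schwarz and the two bounds in (7) give
$$\theta^2\varrho^2\le\Big(\sum P_{xx'}\|\psi_x\|\|\psi_{x'}\|\Big)\Big(\sum P_{xx'}\langle Y_x,Y_{x'}\rangle\Big)\le\frac\varrho\nu\Big(\frac1\nu+\frac{4\varrho}{k\nu}\Big).$$
Our choice of $k$ ensures $4/(k\nu^2)\le\theta^2/2$, and the lemma follows. ∎

**Lemma 4.** One of the vectors $\xi$ chosen in Step 4 satisfies $|\xi_u-\xi^*_u|\le3w$ at all but $25\gamma N$ pieces.

**Proof.** For a candidate $x$ of block $t$, put
$$f^*(x)=\frac1k\sum_{u\in\partial t}\Lambda(x_u-\xi_u^*).$$
A faithful candidate has $f^*(x)\ge(1-\gamma)^2\ge1-2\gamma$.

*The net approximates $f^*$.* There are unit vectors $\varphi(a)$ in a Hilbert space $\mathcal H$ with $\langle\varphi(a),\varphi(a')\rangle=\Lambda(a-a')$. For $w>0$, take $\varphi(a)=w^{-1/2}1_{[a,a+w]}\in L^2(\mathbb R)$. For $w=0$, take an orthonormal family.

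Define a linear map $Q$ on $\mathcal H^N$ by
$$(QY)(x)=\frac1k\sum_{u\in\partial t}\langle\varphi(x_u),Y_u\rangle .$$
Then $QQ^*=\Gamma$, so $\|(I-\Pi)Q\|^2\le\theta$. Also $f^*=QY$ for $Y_u=\varphi(\xi^*_u)$, and $\|Y\|^2=N$. Hence $\|f^*-\Pi f^*\|_2\le\sqrt{\theta N}$.

Since $\|f^*\|_2^2\le N/\nu$, rounding the coordinates of $\Pi f^*$ towards zero gives some $f\in\mathcal N$ with
$$\|f-f^*\|_2^2\le4\theta N=\gamma^3\nu N.$$
Thus $|f(x)-f^*(x)|\le\gamma$ for all but at most $\gamma\nu N$ exceptional candidates.

*Voting succeeds for this $f$.* Let $T$ be the set of blocks in which a candidate is selected. By Lemma 2, at least $(\alpha-2\nu)N\ge6\nu N$ blocks have a faithful candidate. A non-exceptional faithful candidate has $f\ge1-3\gamma$, so $|T|\ge\nu N$.

Call a vote at $u$ bad if it differs from $\xi^*_u$ by more than $w$. A selected non-exceptional candidate has $f^*\ge1-4\gamma$, so it casts at most $4\gamma k$ bad votes. The total number of bad votes is therefore at most
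$$4\gamma k|T|+\gamma\nu Nk\le5\gamma k|T|.$$

By (5), at most $16N^2/(k|T|)\le\gamma N$ pieces receive fewer than $k|T|/(2N)$ votes. Any other piece with a bad median receives at least $k|T|/(4N)$ bad votes, so there are at most $20\gamma N$ such pieces. Hence $|\xi^f_u-\xi^*_u|\le w$ at all but $21\gamma N$ pieces.

*Selection keeps a good vector.* Apply (6) to these at most $21\gamma N$ pieces. In all but $\nu^4N$ blocks, every faithful candidate supports $\xi^f$. Let $F$ be the set of pools claimed by faithful supporters of $\xi^f$. Then $F\subseteq E(\xi^f)$, and Lemma 2 gives
$$|F|\ge(\alpha-3\nu)n=\Big(\frac1{L+1}+5\nu\Big)n.$$

By Lemma 7, some chosen $\xi$ has $|E(\xi)\cap F|\ge5\nu n/L>\nu^4n$. So more than $\nu^4N$ blocks contain a faithful supporter of $\xi$. In each such block, the set $U=\{u:|\xi_u-\xi^*_u|>3w\}$ contains at most $24\gamma k$ pieces. At least one of these blocks satisfies the inequality in (6), and therefore $|U|\le25\gamma N$. ∎

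Each sample lies in only about $qN$ pieces, far fewer than $25\gamma N$. The remaining errors can thus erase some columns of $G$ entirely, and no bound on $\|\hat\beta-\beta^*\|_2$ is possible at this stage. The next lemma shows that the damage does not spread. Its proof tests the optimality conditions against a clipped error vector.

**Lemma 5 (Error confinement).** If $|\xi_u-\xi^*_u|\le w'$ at all but $25\gamma N$ pieces, then every solution of (4) satisfies
$$\mathrm{tail}_{k^2}(\hat\beta-\beta^*)\le\frac{2w'}\mu+\frac{2\|\beta^*_{S^c}\|_1}{\sqrt s}.$$

**Proof.** We may assume $p>k^2$. Let $v=\hat\beta-\beta^*$, let $J$ index its $k^2$ entries of largest magnitude, and let $\kappa=\min_{j\in J}|v_j|$. If $\kappa=0$ there is nothing to prove.

Define $\tilde v_j=\kappa\,\mathrm{sign}(v_j)$ on $J$, and $\tilde v_j=v_j$ elsewhere. It suffices to bound $\|\tilde v\|_2$. Put $\lambda=\mu/\sqrt s$.

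*Upper bound.* Optimality gives $N^{-1}G^\top\omega+\lambda\zeta=0$, where $\omega$ and $\zeta$ are subgradients of the $\ell_1$ norm at $G\hat\beta-\xi$ and at $\hat\beta$.

If $|v_j|>|\beta^*_j|$, then $\zeta_j\tilde v_j=|\tilde v_j|$. Otherwise $|\tilde v_j|\le|\beta_j^*|$. In both cases
$$\zeta_j\tilde v_j\ge|\tilde v_j|-2\min(|\tilde v_j|,|\beta^*_j|).$$
Using $\|\tilde v_S\|_1\le\sqrt s\|\tilde v\|_2$, we obtain
$$\frac1N\sum_u\omega_u\langle g_u,\tilde v\rangle\le2\mu\|\tilde v\|_2+2\lambda\|\beta^*_{S^c}\|_1-\lambda\|\tilde v\|_1.\tag{8}$$

*A lower bound for each row.* For a row $g$, put
$$W=\langle g,v_{J^c}\rangle,\qquad M=\sum_{j\in J}|g_j|,\qquad Z=|W|+\kappa M.$$
Let $\chi_u$ indicate that $|\xi_u-\xi_u^*|>w'$. We claim that, with $g=g_u$,
$$\omega_u\langle g,\tilde v\rangle\ge|W|-4|W|1\{M\ge1\}+\kappa M-4\kappa(M-1)_+-2Z\chi_u-2w'.\tag{9}$$
The left side is always at least $-Z$. This proves (9) when $\chi_u=1$ or $M\ge2$. In the remaining cases the residual $(G\hat\beta-\xi)_u$ is within $w'$ of $\langle g,v\rangle$.

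- If $M=0$, the left side is $\omega_uW\ge|W|-2w'$.
- If $M=1$ and $\kappa>|W|+w'$, the residual and $\langle g,\tilde v\rangle$ both take the sign of the single term from $J$. The left side is then at least $\kappa-|W|$.
- If $M=1$ and $\kappa\le|W|+w'$, then $-Z\ge\kappa-3|W|-2w'$.

This proves (9).

Put $D=\sqrt q\|\tilde v\|_2$ and $\Theta=900D$. We have
$$|W|1\{M\ge1\}\le\min(|W|,\Theta M)+(Z-\Theta)_+,\qquad Z\chi_u\le\Theta\chi_u+(Z-\Theta)_+.$$
So (9) implies $\omega_u\langle g_u,\tilde v\rangle\ge\Psi(g_u)-2\Theta\chi_u-2w'$, where
$$\Psi=|W|-4\min(|W|,\Theta M)+\kappa M-4\kappa(M-1)_+-6(Z-\Theta)_+ .$$

*The mean of $\Psi$.* For a fresh row, $W$ and $M$ are independent. Also $\mathbb EM=1/20$ and $\mathbb E(M-1)_+\le\frac12\mathbb EM(M-1)\le1/800$. The first four terms of $\Psi$ therefore have mean at least $0.8\,\mathbb E|W|+0.045\kappa$.

Put $V=\mathbb EW^2$, so that $D^2=V+\kappa^2/20$. The entries of $v_{J^c}$ have magnitude at most $\kappa$, so $\mathbb EW^4\le3V^2+\kappa^2V$. If $V\ge\kappa^2$, Hölder's inequality gives
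$$\mathbb E|W|\ge V^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt V/2.$$
Hence $\mathbb E|W|\ge(\sqrt V-\kappa)/2$ in all cases, and
$$0.8\,\mathbb E|W|+0.045\kappa\ge0.04\,\mathbb E|W|+0.045\kappa\ge0.02(\sqrt V+\kappa)\ge D/50.$$

For the last term, $\mathbb EZ^2\le2V+2\kappa^2\mathbb EM^2\le3D^2$. Since $(Z-\Theta)_+\le Z^2/(4\Theta)$, we get $6\,\mathbb E(Z-\Theta)_+\le D/200$. Thus $\mathbb E\Psi\ge3D/200$.

*The empirical mean of $\Psi$.* We can write
$$\Psi=-3|W|+4(|W|-\Theta M)_++\kappa M-4(\kappa M-\kappa)_+-6(|W|+\kappa M-\Theta)_+ .$$
This is a combination of five functions $\Phi_g$, with coefficients of total absolute value $18$. Both $\kappa$ and $\Theta$ are at most $\|\tilde v\|_2$, so for each function the bracket in (P3) is at most $2k^2\|\tilde v\|_*$. The empirical mean of $\Psi$ is therefore at least $3D/200-\mu\|\tilde v\|_*$.

The average of $2\Theta\chi_u$ is at most $50\gamma\Theta\le D/200$. Since $D/100=4\mu\|\tilde v\|_2$, we conclude that
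$$\frac1N\sum_u\omega_u\langle g_u,\tilde v\rangle\ge3\mu\|\tilde v\|_2-\lambda\|\tilde v\|_1-2w'.$$
Comparison with (8) gives $\mu\|\tilde v\|_2\le2w'+2\lambda\|\beta^*_{S^c}\|_1$. ∎

**Proof of Theorem 1.** Combine Lemmas 4 and 5 with $w'=3w=12\sigma/\gamma$. This gives the error bound with $K=k^2$ and $C=24/(\gamma\mu)$. Since $k=O(\Delta^{-4})$ and $m=O(\Delta^{-8})$, the bounds on $n$, $K$ and $C$ follow.

Step 1 can be carried out by testing each of the $2^m$ subsets of a block with a linear program. By Lemma 3, $|\mathcal N|\le2^{\mathrm{poly}(1/\Delta)}$. Step 4 examines $|\mathcal N|^L$ tuples, and $L\le1/\Delta$. All other operations take polynomial time. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $j=K^*(\epsilon)$ and $\Delta=(1-2\epsilon-\ell_{j+1})/2>0$. Then $1-\epsilon\ge\frac12+\Delta$. Theorem 1 with $L=1$ gives $\tilde\beta$ with $\mathrm{tail}_{k^2}(\tilde\beta-\beta^*)\le C\sigma$. Put $\tau'=\tau+2C\sigma/\sqrt\nu$.

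*The search.* For each $J\subseteq[p]$ of size $\min(p,k^2)$, let $\beta^J$ keep the $s$ largest-magnitude entries of $\tilde\beta_{J^c}$. For $x$ supported on $J$ and $c\in\mathbb R$, associate with the vector $\beta^J+x$ the set
$$E=\{i:|y_i-a_{i.}(\beta^J+x)-c|\le\tau'\}.$$
This set is constant on each face of an arrangement of $2n$ hyperplanes in the space of $(x,c)$. There are $n^{O(k^2)}$ faces. A point of each can be found by inserting the hyperplanes one at a time and solving linear programs.

Let $\mathcal F$ be the resulting family of vectors, with their offsets and sets, keeping only those with $|E|\ge(1-\epsilon-2\nu)n$.

*One member covers almost all correct pools.* For some $J$ we have $\|(\tilde\beta-\beta^*)_{J^c}\|_2\le C\sigma$. Then $e=\beta^*_{J^c}-\beta^J$ is $2s$-sparse, and $\|e\|_2\le2C\sigma$ because $\beta^J$ is a best $s$-term approximation.

By Chebyshev's inequality and (P2), $|a_{i.}e|\le2C\sigma/\sqrt\nu$ for all but $2\nu n$ rows. Take $x=\beta_J^*$ and $c=c^*$. This shows that the set of some member of $\mathcal F$ contains a set $F$ of at least $(1-\epsilon-2\nu)n$ correct pools.

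*All members are close.* Associate $\beta^*$ with the offset $c^*$ and the set of correct pools. Take any two vectors from $\mathcal F\cup\{\beta^*\}$, and let $v$ be their difference. Their sets share at least $(1-2\epsilon-4\nu)n$ rows. These rows lie in a slab $|\langle a,v\rangle+c|\le2\tau'$.

By (P2) this slab has probability at least $1-2\epsilon-5\nu>\ell_{j+1}$. Lemma 6(2) gives
$$\mathrm{tail}_{2j}(v)=O(\tau'/\ell_{j+1}).\tag{10}$$
Any member of $\mathcal F$ therefore achieves $K=2j$.

*Halving the count.* Choose $\beta^1,\beta^2\in\mathcal F$ whose sets have the largest union. By Lemma 7, one of these sets, say that of $\beta^l$, shares at least
$$\tfrac12\big(1-\epsilon-2\nu-\tfrac13\big)n\ge\big(\tfrac1{12}+3\nu\big)n$$
pools with $F$. Since $\ell_{46}\le(46\pi)^{-1/2}<1/12$, (P2) and Lemma 6(2) give $\mathrm{tail}_{90}(\beta^l-\beta^*)=O(\tau')$.

Split the $\min(p,2j)$ largest-magnitude coordinates of $\beta^1-\beta^2$ into two sets of size at most $j$. Let $\hat\beta$ equal $\beta^2$ on the first set and $\beta^1$ elsewhere. By (10), both $\mathrm{tail}_j(\hat\beta-\beta^1)$ and $\mathrm{tail}_j(\hat\beta-\beta^2)$ are $O(\tau'/\ell_{j+1})$. By (2), $\hat\beta$ achieves $K=j+90$.

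The decoder uses whichever of the two rules gives the smaller $K$. ∎

**Proof of Corollary 1.** Condition on $(B,\beta^*,z)$, which fixes the $L$ sets. One of them differs from the defective set in at most $K$ samples, so it passes the control test.

Suppose another set misses $d'\ge d$ defectives. The number of controls it misses is hypergeometric with mean at least $d'/2$. By Hoeffding's inequality, this number is at most $K\le d'/4$ with probability at most $e^{-d/8}$.

With probability at least $1-Le^{-d/8}$, the output therefore misses fewer than $d$ defectives. Its size exceeds that of the defective set by at most $K$, so it has at most $d+K$ false positives. ∎

## Appendix E: Proof of Theorem 3

**Part 1.** Draw $2j$ samples independently and uniformly. Fix a row of $B$ whose fraction of ones is $\phi$. The first $j$ draws and the last $j$ draws put equally many members into this pool with probability
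$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-\phi+\phi e^{i\vartheta}|^{2j}\,d\vartheta\ge\frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2j}(\vartheta/2)\,d\vartheta=\ell_j.$$
The draws contain a repetition with probability at most $2j^2/p$. So there are disjoint $j$-sets $U,V$ such that $B1_U$ and $B1_V$ differ in at most $(1-\ell_j+2j^2/p)n\le2\epsilon n-1$ rows.

Split those rows into two groups of size at most $\epsilon n$. Let $z$ follow $B1_V$ on the first group and $B1_U$ elsewhere. Either signal produces $z$ if the memberships of $U$ and $V$ are exchanged in one of the two groups. The two signals differ at $2j$ samples, so any output differs from one of them at $j$ samples or more.

**Part 2.** Take disjoint $s$-sets $U_0,\dots,U_L$, and split the rows into $L+1$ groups of size at least $\lfloor n/(L+1)\rfloor$. Let $z$ follow $B1_{U_l}$ on group $l$. Each $1_{U_l}$ produces $z$ after exchanges of memberships outside group $l$.

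A vector is at Hamming distance less than $s$ from at most one of these $L+1$ signals. So one signal is at distance at least $s$ from all $L$ outputs.

**Part 3.** Let $U$ be a uniformly random $s$-set, and let $\beta^*=\beta_01_U$ with $\beta_0^2=32C^2\sigma^2/s$. Round each entry of $B\beta^*$ to the nearest multiple of $\sigma$ to obtain $z$. All pools are then correct.

The variance of $b_{i.}1_U$ is at most $s/4$, so the integer $z_i/\sigma$ has standard deviation at most $\sqrt8\,C+\frac12$. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. Hence $z$ has entropy at most $n\log(14C)$.

Thresholding the successful output at $\beta_0/2$ determines $U$ up to $K+s/8\le s/4$ errors. Given $z$, there are thus at most $L(4ep/s)^{s/4}$ possibilities for $U$. Consequently
$$s\log(p/s)\le\log\binom ps\le n\log(14C)+\log L+\tfrac s4\log(4ep/s).$$
Finally, $\log(4ep/s)\le3\log(p/s)$ because $p\ge4s$. ∎

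## Appendix F: Auxiliary Lemmas

**Fact 1** [26]. Let $p_1<p_2$ be primes congruent to $1$ modulo $4$. There is an explicit simple $(p_1+1)$-regular bipartite graph with $p_2(p_2^2-1)/2$ vertices on each side and second singular value at most $2\sqrt{p_1}$. It is the Lubotzky–Phillips–Sarnak graph or its bipartite double cover. Consecutive such primes have bounded ratio, so $k$ and $N$ can be chosen as in Algorithm 1.

**Fact 2** [27, Thm. 8.3.23]. Take $N'$ i.i.d. points and a family of sets of VC dimension $d$. The expected largest difference between the number of points in a set and its mean is $O(\sqrt{dN'})$.

**Fact 3** [28, Lemma 6.3 and Thm. 4.12]. For i.i.d. $X_i$, independent uniform signs $\varepsilon_i$ and a class of functions $f$,
$$\mathbb E\sup_f\Big|\sum_i\big(f(X_i)-\mathbb Ef\big)\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\varepsilon_if(X_i)\Big|.$$
Composing every $f$ with a 1-Lipschitz function that vanishes at zero increases the right side by a factor of at most $2$.

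**Lemma 6.** Let $a$ have independent uniform signs, let $\kappa\ge0$, and put $P=\mathbb P(|\langle a,v\rangle+c|\le\kappa)$.

1. If $d\ge1$ entries of $v$ exceed $\kappa$ in magnitude, then $P\le\ell_{\lceil d/2\rceil}\le d^{-1/2}$.
2. If $P>\ell_{j+1}$, then $\mathrm{tail}_{2j}(v)=O(\kappa/P)$.

**Proof.** Part 1 is Erdős's form of the Littlewood–Offord inequality [29]. Fix the other signs, and assume by symmetry that the $d$ entries are positive. The admissible sign vectors form an antichain. Sperner's theorem bounds their fraction by $\binom d{\lfloor d/2\rfloor}2^{-d}=\ell_{\lceil d/2\rceil}$.

For Part 2, Part 1 shows that at most $2j$ entries exceed $\kappa$ in magnitude. Condition on their signs, and let $R$ be the Euclidean norm of the other entries. If $R>0$, the Berry–Esseen theorem puts their signed sum within Kolmogorov distance $O(\kappa/R)$ of $\mathcal N(0,R^2)$. Hence $P=O(\kappa/R)$. ∎

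**Lemma 7.** From a family of subsets of $[n]$, choose $E_1,\dots,E_L$, allowing repetition, with the largest union. If $F$ is contained in some member $E$ of the family, then for some $l$,
$$|F\cap E_l|\ge\frac1L\Big(|F|-\frac n{L+1}\Big).$$

**Proof.** Let $d$ be the number of elements of $F$ outside the union. Replacing $E_l$ by $E$ cannot enlarge the union, so each $E_l$ has at least $d$ elements lying in none of the others. Hence $(L+1)d\le n$. The other $|F|-d$ elements of $F$ are covered by the $L$ sets. ∎
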